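\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\UR}{\mathsf{UR}}

\title{\bf Tight Exponential Bounds for Synthesizing\\ Sensor Deception Attacks Against Initial-State Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of synthesizing a stealthy sensor attacker that makes a supervised discrete-event system disclose that it started in a secret state. For a plant with $n$ states and initial states $X_0$, Yao, Yin and Li solved this problem with a structure whose size bound grows as $2^{n(|X_0|+1)}$. We give the optimal exponential bases for deterministic algorithms, ignoring factors polynomial in the sizes of the plant and the supervisor. An attacker that succeeds on some run is found in time $2^n$, and the base $2$ is optimal under the Strong Exponential Time Hypothesis. An attacker that succeeds surely, or almost surely, is found in time $6^{n+o(n)}$. The base $6$ is optimal \emph{without any complexity assumption}, even on random-access machines. The worst-case memory of deterministic sure and almost-sure attackers also has base exactly $6$. The base-$6$ lower bounds hold for systems that are opaque when not attacked, have thirteen events, all observable and controllable, and have supervisors of size polynomial in $n$.
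\end{abstract}

\section{Introduction}

A supervisor that receives its measurements over a network can protect a secret only as far as those measurements can be trusted. For discrete-event systems (DES), a standard privacy requirement is \emph{initial-state opacity}: no observation should prove that the plant started in a secret state \cite{SH,WL}. A standard threat is \emph{sensor deception}, in which an attacker edits the observations without letting the supervisor notice \cite{Su,MKKL}.

Yao, Yin and Li \cite{YYL} brought the two together. They showed that an attacker that can possibly detect the initial secret exists if and only if one can be extracted from their simplified All Attack Structure (AAS). For a plant with $n$ states and a supervisor with $m$ states, their bound on this structure is $2^{n(|X_0|+1)}m$. In nontrivial cases this lies between $8^nm$ and $2^{n^2+n}m$. They left open the synthesis of attackers that always detect the secret, and noted that such attackers need memory. Their later article \cite{YLY} gives AAS-based algorithms for possible and for almost-sure detection.

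In this paper, we ask how much time and memory these tasks require. Let $O^*$ hide factors polynomial in the sizes of the plant and the supervisor. For deterministic algorithms and attackers we prove the following.
\begin{itemize}
\item The problem of \cite{YYL} is solvable in time $O^*(2^n)$ (Theorem~\ref{thm:pos}). A smaller base would refute the Strong Exponential Time Hypothesis, SETH (Theorem~\ref{thm:seth}).
\item Sure attackers can be synthesized in time $O^*(6^n)$, and almost-sure attackers in time $O^*(6^{n+o(n)})$. Both use $O^*(6^n)$ memory states (Theorems~\ref{thm:sure} and~\ref{thm:as}).
\item Unconditionally, neither existence question can be decided in time $O^*((6-\eta)^n)$ for any $\eta>0$. Moreover, $6^{n-o(n)}$ memory states can be necessary for a supervisor of polynomial size (Theorems~\ref{thm:time} and~\ref{thm:mem}).
\end{itemize}
The number six has a simple meaning. For an attacker that has not yet lost, a plant state is possible only from a secret origin, possible only from a non-secret origin, or impossible. Independently, the deceived supervisor considers it possible or impossible.

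The closest works are \cite{YYL,YLY}. Our numerical comparisons are with \cite{YYL}. We have not checked the formal definition of almost-sure detection in \cite{YLY} against ours, but our base-$6$ lower bounds cover every requirement between sure and almost-sure detection as defined below. We know of no earlier lower bounds for these synthesis problems. Other models of active attacks on opacity appear in \cite{PJH,LH,ZLSL}. For a passive intruder, initial-state opacity can be verified in time $O^*(2^n)$ \cite{WL}, and \cite{BMO} excludes bases below $\sqrt2$ under SETH. Subset constructions, EXPTIME-completeness and exponential memory bounds are known for partially observed games and Markov decision processes \cite{Reif,CDH}, and our fixed-point characterizations follow that literature.

Three further ingredients are borrowed. The almost-sure algorithm uses the decremental reachability algorithm of \cite{BCK}. The route from a time hierarchy, through a game of claims and challenges, to an unconditional lower bound goes back to \cite{CKS,AIK}. The simulation of random access by single-use memory and an online routing network is due to Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. We need that simulation in a form that stores only one address, and we prove this form in full.

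Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:red} reduces the attack structure, and Section~\ref{sec:syn} gives the algorithms. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Supervisory Control of DES}

The plant is an automaton $G=(X,\Sigma,\delta,X_0)$ with a partial transition function $\delta:X\times\Sigma\to X$ and $n=|X|$ states. The observable events form $\Sigma_o\subseteq\Sigma$, the projection onto them is $P$, and $\epsilon$ is the empty string.

A supervisor $S$ is given by a deterministic automaton $H=(Z,\Sigma,\xi,z_0)$ with $m=|Z|$ states. In state $z$ it enables the set $\Delta_H(z)$ of events defined at $z$. This set contains all uncontrollable events, and unobservable events do not change $z$. We put $\xi(z,\epsilon)=z$. The closed loop is $S/G$, with language $\mathcal L(S/G)$.

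For $q\subseteq X$, let $\UR_z(q)$ be the set of states reachable from $q$ by strings of unobservable events in $\Delta_H(z)$. For $\sigma\in\Sigma_o$ put
\[
\Post_z(q,\sigma)=\{\delta(x,\sigma): x\in\UR_z(q),\ \sigma\in\Delta_H(z),\ \delta(x,\sigma)\text{ is defined}\},
\]
and let $\Post_z(q,\epsilon)=q$. This operator distributes over unions. We omit braces around singletons.

\subsection{Initial-State Opacity}

We fix secret states $\emptyset\ne X_{sec}\subsetneq X_0$, the two excluded cases being trivial. A run is \emph{secret} if it starts in $X_{sec}$. The system $S/G$ is \emph{initial-state opaque} if the observation of each finite secret run is also that of a non-secret run.

\subsection{Model of Computation}

Algorithms run on a deterministic random-access machine (RAM) with the usual arithmetic, Boolean, jump, load and store instructions. The word length is any polynomial in the input length, fixed by the program. Our lower bounds therefore also hold for multitape Turing machines. The notation $O^*$ hides a polynomial in $n$, $m$ and $|\Sigma|$.

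\section{Active Attack Against Initial-State Opacity}\label{sec:prob}

\subsection{Motivating Example}

\begin{example}\label{ex}
Let $X=X_0=\{1,2\}$ and $X_{sec}=\{1\}$, with all events observable and controllable. Event $a$ is a self-loop at both states, $b$ only at $2$, and $c$ only at $1$. In $z_0$ the supervisor enables $a$ and $b$. On receiving $b$ it moves permanently to $z_1$, where everything is enabled. Secret runs produce only strings in $a^*$, so the system is opaque.

Suppose an attacker reports the first $a$ as $b$. The supervisor now enables $c$, whose occurrence proves that the plant started in $1$. Every secret run can be continued to such a disclosure, although the run $aaa\cdots$ avoids it. If $z_1$ disabled $a$, disclosure would be unavoidable. If instead an always-enabled event led from both states to $2$, some secret runs could never be detected.
\end{example}

\subsection{Active Attackers and Problem Formulation}

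We use the attack model of \cite{YYL}. Let $\Sigma_v\subseteq\Sigma_o$ be the vulnerable events. The possible responses to $\sigma\in\Sigma_o$ are $\mathcal V(\sigma)=\Sigma_v\cup\{\epsilon\}$ if $\sigma\in\Sigma_v$, and $\mathcal V(\sigma)=\{\sigma\}$ otherwise. An \emph{attacker} is a function $A$ with $A(\alpha\sigma)\in\mathcal V(\sigma)$ for all $\alpha\sigma\in\Sigma_o^+$. The supervisor receives the string $g_A(\alpha)$ given by $g_A(\epsilon)=\epsilon$ and $g_A(\alpha\sigma)=g_A(\alpha)A(\alpha\sigma)$. The \emph{memory} of $A$ is the least number of states of a Mealy automaton that reads the actual observations and outputs the responses.

The attacker is \emph{stealthy along} $\alpha$ if $g_A(\alpha)\in P(\mathcal L(S/G))$. In the attacked system $S_A/G$, the events enabled after observation $\alpha$ are $\Delta_H(\xi(z_0,g_A(\alpha)))$ if $A$ is stealthy along $\alpha$. Otherwise the attacker is exposed and, as in the AAS, the run stops.

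An observation of $S_A/G$ is \emph{revealing} if all runs that produce it are secret. A finite run is \emph{successful} if its observation is revealing. Extensions of successful runs are successful. A finite secret run is \emph{lost} if it has no successful extension, where a run counts as an extension of itself.

\begin{definition}
An attacker $A$ is
\begin{itemize}
\item \emph{possibly detecting} if some run of $S_A/G$ is successful;
\item \emph{almost-sure} if no secret run is lost;
\item \emph{sure} if every maximal secret run, finite or infinite, has a successful prefix.
\end{itemize}
\end{definition}

Each condition implies the preceding one. A revealing observation is nonempty, and $A$ is stealthy along all its proper prefixes. Hence the first condition is exactly IS-detectability in \cite[Problem~1]{YYL}.

To explain the second name, let the initial state be random with full support on $X_0$. Let the plant choose among its enabled transitions with positive probabilities that depend only on the states of $G$ and $H$. If a secret start is detected with probability one, then no run is lost. The converse holds for finite-memory attackers, since the closed loop is then a finite Markov chain. Theorem~\ref{thm:as} shows that finite memory suffices, so the two existence questions coincide.

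\begin{problem}
Given $G$, $H$, $\Sigma_o$, $\Sigma_v$, $X_{sec}$ and one of the three requirements, decide whether some attacker meets it, and construct one if so.
\end{problem}

\section{The Reduced Attack Structure}\label{sec:red}

The AAS keeps a current-state estimate for each initial state. It is enough to keep one for all secret origins and one for all others. An \emph{information state} is a tuple $v=(q,B,N,z)$ with $q,B,N\subseteq X$. The initial one is $v_0=(X_0,X_{sec},X_0\setminus X_{sec},z_0)$. An observation $\sigma$ with response $\sigma'$ updates it to
\begin{equation}\label{eq:upd}
q'=\Post_z(q,\sigma'),\quad B'=\Post_z(B,\sigma),\quad N'=\Post_z(N,\sigma),\quad z'=\xi(z,\sigma').
\end{equation}
The component $z'$ is defined whenever $q'\neq\emptyset$, and is not used otherwise.

\begin{lemma}\label{lem:info}
Let $A$ be stealthy along the proper prefixes of $\alpha$, and let $(q,B,N,z)$ result from \eqref{eq:upd} along $\alpha$ and the responses of $A$.
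\begin{enumerate}
\item $B$ (respectively $N$) is the set of states occupied by secret (respectively non-secret) runs with observation $\alpha$ just after their last observable event, or initially if $\alpha=\epsilon$.
\item $A$ is stealthy along $\alpha$ iff $q\ne\emptyset$, and $\alpha$ is a revealing observation iff $B\ne\emptyset=N$.
\item If $B\cap N\ne\emptyset$, or if $q=\emptyset$ while $B,N\neq\emptyset$, then some secret run is lost.
\end{enumerate}
\end{lemma}
\begin{proof}
The supervisor's state is constant between two actual observations, so item~1 follows by induction on $\alpha$. The same induction shows that $q$ is the corresponding set for the runs of $S/G$ with observation $g_A(\alpha)$; an erasure changes neither this string nor $z$. This gives item~2.

If a secret and a non-secret run have the same observation and end in the same state, they have the same continuations, so the secret one is lost. If $q=\emptyset$ and $B,N\neq\emptyset$, a secret run stops without being successful.
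\end{proof}

\begin{definition}[Reduced attack structure]
Let $V$ be the set of tuples $(q,B,N,z)$ with $q,B,N$ nonempty and $B\cap N=\emptyset$. For $v\in V$ let $\mathcal O(v)=\{\sigma\in\Sigma_o:\Post_z(B,\sigma)\ne\emptyset\}$. For $\sigma\in\mathcal O(v)$ and $\sigma'\in\mathcal V(\sigma)$, with $v'$ given by \eqref{eq:upd}, put
\[
f(v,\sigma,\sigma')=\begin{cases}\top&\text{if }N'=\emptyset,\\ v'&\text{if }v'\in V,\\ \bot&\text{otherwise.}\end{cases}
\]
For $W\subseteq V$, call $v$ \emph{$W$-safe} if each $\sigma\in\mathcal O(v)$ has a response $\sigma'$ with $f(v,\sigma,\sigma')\in W\cup\{\top\}$.
\end{definition}

We have $v_0\in V$ and $|V|\le 2^n3^nm=6^nm$. By Lemma~\ref{lem:info}, reaching $\top$ means success, and reaching $\bot$ means that some run is lost. Events outside $\mathcal O(v)$ occur only on non-secret runs. After such an event, or after $\top$, the attacker's behavior is irrelevant and needs no additional memory.

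\begin{example}
In Example~\ref{ex}, take $\Sigma_v=\{a,b\}$. Then $v_0=(\{1,2\},\{1\},\{2\},z_0)$, and $f(v_0,a,b)$ is $v_1=(\{2\},\{1\},\{2\},z_1)$. Further, $f(v_1,a,a)=v_1$ and $f(v_1,c,c)=\top$.
\end{example}

\section{Synthesis of Attack Strategies}\label{sec:syn}

\subsection{Possible Detection}

For a single successful run, $B$ and $q$ only have to stay nonempty, so one witness from each suffices. The \emph{witness graph} has nodes $(x,\hat x,N,z)\in X\times X\times2^X\times Z$. A node is initial if $x\in X_{sec}$, $\hat x\in X_0$, $N=X_0\setminus X_{sec}$ and $z=z_0$. For $\sigma\in\Sigma_o$ and $\sigma'\in\mathcal V(\sigma)$, an edge labeled $(\sigma,\sigma')$ leads to
\[
(x',\hat x',\Post_z(N,\sigma),\xi(z,\sigma'))\quad\text{whenever}\quad x'\in\Post_z(x,\sigma),\ \hat x'\in\Post_z(\hat x,\sigma').
\]
A node is final if $\Post_z(x,\sigma)\neq\emptyset=\Post_z(N,\sigma)$ for some $\sigma\in\Sigma_o$.

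\begin{theorem}\label{thm:pos}
A possibly detecting attacker exists iff a final node is reachable from an initial node. This can be decided in time $O^*(2^n)$, and an attacker with memory at most $n^2m2^n$ can be constructed in the same time.
\end{theorem}
\begin{proof}
Let $\alpha\sigma$ be revealing under $A$, and let $(q,B,N,z)$ be the information state after $\alpha$. By Lemma~\ref{lem:info}, there are $\hat x\in q$ and $x\in B$ such that $(x,\hat x,N,z)$ is final. Since $\Post$ distributes over unions, both witnesses can be traced back to an initial node.

Conversely, take a shortest path to a final node, with labels $(\sigma_i,\sigma_i')$. Let the attacker count observations up to the length of this path. It responds with $\sigma_i'$ if the $i$th observation is $\sigma_i$, and relays the event in all other cases. Along the path we have $x\in B$ and $\hat x\in q$. So the attacker is stealthy, and one more event gives a revealing observation. The graph has $n^2m2^n$ nodes and polynomial out-degree, which gives both bounds.
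\end{proof}

\subsection{Sure Detection}

Call $v=(q,B,N,z)\in V$ \emph{stalling} if some state of $\UR_z(B)$ has no transition enabled at $z$, or lies on a cycle of unobservable transitions enabled at $z$. Let $W_s$ be the least set $W\subseteq V$ that contains every non-stalling $W$-safe state.

\begin{theorem}\label{thm:sure}
A sure attacker exists iff $v_0\in W_s$. This can be decided in time $O^*(6^n)$, and an attacker with memory at most $6^nm$ can be constructed in the same time.
\end{theorem}
\begin{proof}
Backward propagation computes $W_s$ in time linear in the size of the structure. If $v_0\in W_s$, let the attacker store $v$ and always move to $\top$ or to a state that entered $W_s$ earlier. At a non-stalling state every maximal secret run produces another observation. Hence every such run reaches $\top$.

Now let $v_0\notin W_s$ and fix an attacker. At each non-stalling state outside $W_s$, some event of $\mathcal O(v)$ avoids $W_s\cup\{\top\}$ under all responses. Following these events, we reach a stalling state, reach $\bot$, or continue forever in $V$. The first two cases give a maximal secret run with no successful prefix. In the third, K\"onig's lemma, applied to the sequences of states occupied just after observable events, gives an infinite one.
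\end{proof}

\subsection{Almost-Sure Detection}

For $W\subseteq V$ define a graph $\mathcal G_W$. Its nodes are $\top$ and the pairs $(v,x)$ with $v=(q,B,N,z)\in W$ and $x\in\UR_z(B)$. Let $\sigma\in\Sigma_o$, $\sigma'\in\mathcal V(\sigma)$ and $x'\in\Post_z(x,\sigma)$. An edge labeled $(\sigma,\sigma',x')$ leads from $(v,x)$ to $\top$ if $f(v,\sigma,\sigma')=\top$, and to $(v',x')$ if $f(v,\sigma,\sigma')=v'\in W$.

Call $W$ \emph{good} if all its states are $W$-safe and every node of $\mathcal G_W$ can reach $\top$. Unions of good sets are good, so there is a largest good set $W_a$.

A deterministic attacker has to give every possible plant state a chance to reach $\top$. Storing the set of states still waiting for their turn could cost a further exponential factor. We avoid it by precomputing one short list of guesses that works from all nodes.

\begin{theorem}\label{thm:as}
An almost-sure attacker exists iff $v_0\in W_a$. This can be decided in time $O^*(6^{n+o(n)})$, and an attacker with memory $O(n^2(n+\log m)\,m\,6^n)$ can be constructed in the same time.
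\end{theorem}
\begin{proof}
\emph{Necessity.} Given an almost-sure attacker, let $W$ consist of the information states of its unsuccessful finite secret runs. Then $v_0\in W$, and $W\subseteq V$ by Lemma~\ref{lem:info}. The attacker's responses show that all states of $W$ are $W$-safe. Each node $(v,x)$ is attained by a secret run, and a successful extension of that run gives a path to $\top$. So $W$ is good.

\emph{Sufficiency.} For every pair in $\mathcal G_{W_a}$, fix the first edge of a shortest path to $\top$. The attacker plays in \emph{rounds}, storing $v\in W_a$ and a guess $h\in X$ of the plant state. Suppose that $(v,h)$ is a node, its fixed edge has label $(\sigma,\sigma',h')$, and $\sigma$ is observed. Then the attacker responds with $\sigma'$, updates $v$, and continues the round with guess $h'$. In all other cases it gives a fixed response leading into $W_a\cup\{\top\}$, updates $v$, and ends the round. The distance from $(v,h)$ to $\top$ decreases during a round, so a round contains boundedly many observations.

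At a node $(v,x)$ whose fixed edge has label $(\sigma,\sigma',x')$, the plant's \emph{default move} is to go from $x$ to $x'$ with observation $\sigma$. For $h\in X$, let $F_h(v,x)$ be the node at which a round ends if it starts at $v$ with guess $h$, while the plant starts at $x$ and makes default moves. Leave $F_h(v,x)$ undefined if this round reaches $\top$. A correct guess stays correct under default moves, so $F_x(v,x)$ is undefined.

Let $U_0$ be the set of all pairs in $\mathcal G_{W_a}$. Choose $h_i\in X$ occurring most often as a second component in $U_{i-1}$, and put $U_i=F_{h_i}(U_{i-1})$. Then
\[
|U_i|\le(1-1/n)\,|U_{i-1}|,\qquad\text{so}\qquad U_K=\emptyset\quad\text{for }K=\lfloor n\ln(n|V|)\rfloor+1 .
\]
The attacker starts its rounds with the guesses $h_1,\dots,h_K$, repeated cyclically. It has at most $nK|V|$ memory states.

An unsuccessful finite secret run ends at a node of $\mathcal G_{W_a}$. Extend it by default moves. Unless it succeeds earlier, it lies in $U_0$ when the next cycle of guesses begins, and in $U_i$ after $i$ further rounds. As $U_K=\emptyset$, it succeeds.

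\emph{Running time.} Start with $W=V$. Delete $v$ whenever it is not $W$-safe or some node $(v,x)$ cannot reach $\top$ in $\mathcal G_W$. No element of a good set is ever deleted, and the final set is good, so it equals $W_a$. Safety is maintained by counting the remaining responses for each $(v,\sigma)$. Deleting $v$ deletes the edges incident to its nodes.

For reachability we apply \cite[Corollary~1.9]{BCK} to the reversed graph. It states that the set of vertices reachable from a fixed source in a directed graph with $E$ edges can be maintained explicitly and deterministically under edge deletions, in total time $E\exp(O((\log E)^{5/6}\log\log E))$. Here $E=O^*(6^n)$, which gives $O^*(6^{n+o(n)})$.

Finally, each value $F_h(v,x)$ is either determined by one observation or equals some $F_{h'}(v',x')$ with $(v',h')$ closer to $\top$. So all these values, and then the guesses, can be computed in time $O^*(|V|)$.
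\end{proof}

\begin{example}
In the running example $\{v_0,v_1\}$ is good, so an almost-sure attacker exists. At both states, every response to $a$ leads back into $\{v_0,v_1\}$. Hence neither state enters $W_s$, and no sure attacker exists.
\end{example}

\section{Optimality of the Synthesis Procedures}\label{sec:low}

\subsection{Possible Detection}

SETH \cite{IP} implies that, for every $\eta>0$, satisfiability of CNF formulas $\varphi$ in $k$ variables cannot be decided in time $(2-\eta)^k|\varphi|^{O(1)}$.

\begin{theorem}\label{thm:seth}
Under SETH, for no $\eta>0$ can the existence of a possibly detecting attacker be decided in time $O^*((2-\eta)^n)$, even if $S/G$ is initial-state opaque.
\end{theorem}
\begin{proof}
Let $\varphi$ have $k$ variables and $p$ clauses. Take $X=X_0=\{1,\dots,k,x_B,x_N\}$ and $X_{sec}=\{x_B\}$. All events are observable and controllable, and $\Sigma_v=\{a,b\}$. Events $a$ and $c$ are self-loops everywhere, $b$ only at $x_N$, and $e$ only at $x_B$. Event $r_i$ is undefined at $i$, and $t_i$ sends $i$ to $x_B$. Both fix all other states.

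The supervisor generates $a$ and the prefixes of the following strings $b\,w_0w_1\cdots w_p\,e$. Each $w_j$ has length $k$. The $i$th letter of $w_0$ is $c$ or $r_i$, and for $j\ge1$ that of $w_j$ is $c$ or $t_i$. Let $I_j$ be the set of positions where $w_j$ differs from $c$. For $j\ge1$ we require that $|I_j|=|I_0|$ and that the assignment with true variables $I_j$ satisfies clause $j$. A deterministic automaton of polynomial size checks this with counters.

Without attack, secret runs produce only $\epsilon$ and $a$, so $S/G$ is opaque. Under attack, a secret run can succeed only after some $a$ is reported as $b$. From then on no event is vulnerable, and $x_N\in q\cap N$ until $e$ occurs. The event $e$ is revealing iff $x_B\notin N$ just before it. This holds iff $I_j\subseteq I_0$, equivalently $I_j=I_0$, for all $j$. So an attacker exists iff $\varphi$ is satisfiable, and $n=k+2$.
\end{proof}

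\subsection{Computing with a Single Index}

For the base $6$ we will store a binary string in the information state, at asymptotically $\log_26$ bits per plant state. To lose nothing in the exponent, a computation of length $T$ must be verified with only $(1+o(1))\log_2T$ stored bits. This leaves room for one time stamp or one address, but not for both.

Identify $y\in\{0,1\}^L$ with an integer whose least significant bit is $y_0$. Write $y^{j\gets c}$ for $y$ with bit $j$ set to $c$.

\begin{definition}[Index program]
An \emph{index program} of width $L$ is a finite set of names. Each name $u$ denotes a partial function $u[\cdot]:\{0,1\}^L\to\{0,1\}$ and has one rule of one of these forms:
\begin{itemize}
\item[(C)] $u[y]=c$;
\item[(M)] $u[y]=u_b[y^{j\gets c_b}]$, where $b=y_j$;
\item[(I)] $u[y]=u_b[y]$, where $b=u'[y]$.
\end{itemize}
The rule fixes the names $u_0,u_1,u'$, the position $j$ and the bits $c,c_0,c_1$. Rules may be recursive, and only the selected branch is evaluated. The value $u[y]$ is \emph{defined} if its evaluation terminates. The size of the program is $L$ plus the number of names.
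\end{definition}

We use tuples of names componentwise. With polynomially many auxiliary names, the rules express bits of $y$, Boolean circuits applied to defined values, conditionals, and calls at $y^{j\gets c}$. They also express calls at $y-1$ for $y>0$: a chain of rules (M) turns the trailing zeros into ones and the lowest one into zero. We write $\simeq$ when two values are both undefined, or both defined and equal.

The next two lemmas adapt the online filter and the radix routing network of \cite{Heath}. In both, the given names may have arbitrary rules, including rules that call the new names.

\begin{lemma}[Filtering]\label{lem:filter}
Let $1\le h\le L$, and write an index as $(p,r)$, where $r<2^h$ consists of its $h$ low bits. Given a name $\mathsf M$ and tuples $\mathsf D,\mathsf E$, one can construct in polynomial time rules for tuples $\mathsf D',\mathsf E'$ with the following property. Suppose that $\mathsf M[p,i]$ and $\mathsf D[p,i]$ are defined for all $i\le r$, and that $\mathsf M[p,r]=1$. Then, for $k=\sum_{i<r}\mathsf M[p,i]$,
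\[
\mathsf D'[p,k]=\mathsf D[p,r]\qquad\text{and}\qquad \mathsf E'[p,r]\simeq\mathsf E[p,k].
\]
\end{lemma}
\begin{proof}
No new rule changes $p$, so we omit it. Define an $h$-bit count by $\mathsf C[0]=0$ and $\mathsf C[y]=\mathsf C[y-1]+\mathsf M[y-1]$. Let $\mathsf W_0[y]=(\mathsf M[y],\mathsf C[y],\mathsf D[y])$, a \emph{packet} made of a mark, a count and data. For $0\le j<h$, say that a packet \emph{fits} $(j,y)$ if its mark is $1$ and bit $j$ of its count is $y_j$. Testing the cases in order, put
\[
\mathsf W_{j+1}[y]=\begin{cases}
\mathsf W_j[y^{j\gets0}]&\text{if this packet fits }(j,y),\\
\mathsf W_j[y^{j\gets1}]&\text{otherwise, if this packet fits }(j,y),\\
\text{the zero packet}&\text{otherwise.}
\end{cases}
\]
Let $\mathsf D'$ be the data field of $\mathsf W_h$. Put $\mathsf E_h=\mathsf E$ and $\mathsf E_j[y]=\mathsf E_{j+1}[y^{j\gets c}]$, where $c$ is bit $j$ of the count in $\mathsf W_j[y]$. Let $\mathsf E'=\mathsf E_0$.

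Call $i\le r$ marked if $\mathsf M[i]=1$. For marked $i$, let $\pi_j(i)$ be $i$ with its $j$ low bits replaced by those of $\mathsf C[i]$. The map $\pi_j$ is injective. Indeed, if marked indices $i<i'$ agree outside their $j$ low bits, then $0<\mathsf C[i']-\mathsf C[i]\le i'-i<2^j$.

Let the $j$-block of $y$ be the set of indices that agree with $y$ outside the $j$ low bits. We prove by induction on $j$:
\begin{itemize}
\item[(a)] $\mathsf W_j[\pi_j(i)]=\mathsf W_0[i]$ for every marked $i$;
\item[(b)] if the $j$-block of $y$ lies in $[0,r]$ and $y$ is not in the image of $\pi_j$, then $\mathsf W_j[y]$ is defined and has mark $0$.
\end{itemize}
Both hold for $j=0$. For the step, note that if $\pi_j(i)\in\{y^{j\gets0},y^{j\gets1}\}$, then the packet of $i$ fits $(j,y)$ iff $\pi_{j+1}(i)=y$.

Let $y=\pi_{j+1}(i)$. If bit $j$ of $i$ is $0$, the first case returns the packet of $i$. If it is $1$, the whole $j$-block of $y^{j\gets0}$ lies below $i$. So $\mathsf W_j[y^{j\gets0}]$ is defined, and by injectivity of $\pi_{j+1}$ it does not fit. The second case then returns the packet of $i$. This proves (a). Under the hypothesis of (b) for $j+1$, both inspected packets are defined and neither fits. This proves (b).

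Now $\pi_0(r)=r$ and $\pi_h(r)=k$. So (a) gives the first claim. It also gives $\mathsf E_j[\pi_j(r)]\simeq\mathsf E_{j+1}[\pi_{j+1}(r)]$ for each $j<h$, and hence the second.
\end{proof}

\begin{lemma}[Routing]\label{lem:route}
Given an $L$-tuple $\mathsf D$ and a tuple $\mathsf R$, one can construct in polynomial time rules for a tuple $\mathsf A$ with the following property. If $\mathsf D[0],\dots,\mathsf D[t]$ are defined and pairwise distinct, then $\mathsf A[t]\simeq\mathsf R[\mathsf D[t]]$.
\end{lemma}
\begin{proof}
Put $\mathsf D_L=\mathsf D$, $\mathsf A_0=\mathsf R$ and $\mathsf A=\mathsf A_L$. For $1\le h\le L$ and $c\in\{0,1\}$, apply Lemma~\ref{lem:filter} with parameter $h$, data $\mathsf D_h$, the mark ``bit $h-1$ of $\mathsf D_h[y]$ is $c$'', and $\mathsf E[y]=\mathsf A_{h-1}[y^{h-1\gets c}]$. Call the resulting tuples $\mathsf D'_{h,c}$ and $\mathsf E'_{h,c}$. Add the rules
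\begin{align*}
\mathsf D_{h-1}[y]&=\mathsf D'_{h,c}[y^{h-1\gets0}],&&\text{where }c=y_{h-1},\\
\mathsf A_h[y]&=\mathsf E'_{h,c}[y],&&\text{where $c$ is bit $h-1$ of }\mathsf D_h[y].
\end{align*}

For $i\le t$ let $d_i=\mathsf D[i]$. Define $\theta_h(i)=(p,r)$, where $p$ consists of the $L-h$ high bits of $d_i$, and $r$ counts the $i'<i$ for which $d_{i'}$ has the same high bits. Distinctness gives $r<2^h$. Also $\theta_L(i)=i$ and $\theta_0(i)=d_i$.

Assume that $\mathsf D_h[\theta_h(i)]=d_i$ for all $i\le t$, as is the case for $h=L$. Fix $i$, let $\theta_h(i)=(p,r)$, and let $c$ be bit $h-1$ of $d_i$. The entries $\mathsf D_h[p,0],\dots,\mathsf D_h[p,r]$ list, in order, those of $d_0,\dots,d_i$ that have prefix $p$. So Lemma~\ref{lem:filter} applies to the filter for $c$. Its count $k$ is the number of earlier addresses with prefix $pc$. Thus $k<2^{h-1}$ and $\theta_{h-1}(i)=(p,k)^{h-1\gets c}$. It follows that
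\[
\mathsf D_{h-1}[\theta_{h-1}(i)]=d_i\qquad\text{and}\qquad\mathsf A_h[\theta_h(i)]\simeq\mathsf A_{h-1}[\theta_{h-1}(i)].
\]
Descending from $h=L$ to $h=1$ gives $\mathsf A[t]\simeq\mathsf R[d_t]$.
\end{proof}

\begin{proposition}\label{prop:ram}
Fix a RAM program $\Pi$. Given an input $w$ and an integer $\lambda$ such that $\Pi$ halts on $w$ within $2^\lambda$ steps, one can construct, in time polynomial in $|w|+\lambda$, an index program of width $L=\lambda+O(\log(|w|+2))$ with a name $\mathsf{out}$. The value $\mathsf{out}[0]$ is defined, and it equals $1$ iff $\Pi$ accepts $w$.
\end{proposition}
\begin{proof}
Let $\omega$ be the word length. As in \cite{Heath}, we first arrange that stored items are read at most once. Represent the memory by a binary trie of depth $\omega$. Internal nodes hold two pointers, possibly null, and leaves hold words. A missing leaf stands for the initial content of its address, which is determined by $w$.

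The simulation produces records $R_0,R_1,\dots$. Record $R_t$ contains $t$, the registers and program counter of $\Pi$, a root pointer, a buffer for $\omega+1$ nodes, control information, and one \emph{node field}. A pointer to a node is the number of the record whose node field stores it.

An instruction is simulated in $O(\omega)$ steps. The existing nodes on the path of the accessed address are fetched into the buffer, one per step. The instruction is executed. Then new versions of all $\omega+1$ nodes of the path are written into successive records, from the leaf upward. Each new internal node points to its new child and keeps the old pointer to its other child. Finally the root pointer is updated. Every fetched node leaves the trie, so no record is fetched twice. After $\Pi$ halts, the simulation idles and retains the answer.

Choose $L=\lambda+\lceil\log_2\omega\rceil+O(1)$ so that $R_T$ contains the answer, where $T=2^{L-1}$. For $t<T$, let $d_t\le t$ be the number of the record fetched in step $t$, and let $d_t=T+t$ if there is no fetch. These are distinct $L$-bit numbers. Records have polynomial length, and we can construct polynomial-size circuits $d$ and $\Phi$ such that $d_t=d(R_t)$ and
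\[
R_{t+1}=\Phi(R_t,R_{d_t})\ \text{ if }d_t<T,\qquad R_{t+1}=\Phi(R_t,0)\ \text{ otherwise.}
\]

Take the rules of Lemma~\ref{lem:route}, together with $\mathsf D[y]=d(\mathsf R[y])$ and
\[
\mathsf R[y]=\begin{cases}
R_0&\text{if }y=0,\\
\Phi(\mathsf R[y-1],\mathsf A[y-1])&\text{otherwise, if }\mathsf D[y-1]<T,\\
\Phi(\mathsf R[y-1],0)&\text{otherwise.}
\end{cases}
\]
Suppose that $\mathsf R[i]=R_i$ for all $i\le t$, where $t<T$. Then $\mathsf D[0],\dots,\mathsf D[t]$ are defined and distinct. If $d_t<T$, then $d_t\le t$, and Lemma~\ref{lem:route} gives $\mathsf A[t]=R_{d_t}$. If $d_t\ge T$, then $\mathsf A[t]$ is not evaluated. In both cases $\mathsf R[t+1]=R_{t+1}$. It remains to let $\mathsf{out}[y]$ be the answer bit of $\mathsf R[y^{L-1\gets1}]$.
\end{proof}

\subsection{Storing the Index in the Estimates}

Let $\ell$ be a positive multiple of $6$. The plant has $X=X_0=\{1,\dots,n\}$ with $n=\ell+3$. States $1,\dots,\ell$ are \emph{cells}, and the other three are $x_B=\ell+1$, $x_N=\ell+2$ and $x_q=n$. A \emph{coloring} $\chi$ gives each cell one of the six colors in $\{\mathrm B,\mathrm N,-\}\times\{0,1\}$. It determines the sets
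\begin{align*}
B_\chi&=\{x_B\}\cup\{\text{cells with first component }\mathrm B\},\\
N_\chi&=\{x_N\}\cup\{\text{cells with first component }\mathrm N\},\\
q_\chi&=\{x_q\}\cup\{\text{cells with second component }1\}.
\end{align*}
A coloring is \emph{balanced} if all six colors occur equally often. Fix a balanced coloring $\chi_0$ and put $X_{sec}=B_{\chi_0}$.

There are thirteen events, all observable and controllable. Transitions not listed below are undefined.
\begin{center}
\begin{tabular}{ll}
\hline
$\mathtt a_0,\mathtt a_1,\mathtt c_0,\mathtt c_1$ & fix every state\\
$\mathtt{rot}$ & shifts the cells cyclically and fixes the other states\\
$\mathtt{sw}$ & exchanges cells $1$ and $2$ and fixes the other states\\
$\mathtt t_B$ & sends $1$ to $x_N$ and fixes the other states\\
$\mathtt t_N$ & sends $1$ to $x_B$ and fixes the other states\\
$\mathtt t_q$ & sends $1$ to $x_q$ and fixes $x_B$ and $x_N$\\
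$\mathtt{dn}$ & sends $x$ to $x-1$ for $2\le x\le n$\\
$\mathtt{end}$ & fixes $1$\\
$\mathtt{go}$ & fixes the states of $B_{\chi_0}\cup N_{\chi_0}$\\
$\mathtt{go}'$ & maps $X\setminus X_{sec}$ onto $q_{\chi_0}$\\
\hline
\end{tabular}
\end{center}
The last map exists because $2\ell/3+2\ge\ell/2+1$. The vulnerable events are $\mathtt a_0,\mathtt a_1,\mathtt{go}$ and $\mathtt{go}'$.

A \emph{ring system} is such a plant together with a supervisor whose states are of the following kinds.
\begin{itemize}
\item The initial state $z_0$ has no incoming transitions. It enables $\mathtt{go}$, leading to $\mathsf{rej}$, and $\mathtt{go}'$, leading to a state $z_{\rm start}$.
\item The state $\mathsf{rej}$ enables only $\mathtt c_0$, and the state $\mathsf{acc}$ enables only $\mathtt{dn}$ and $\mathtt{end}$, all as self-loops.
\item An \emph{attacker choice} enables $\mathtt a_0$ and $\mathtt a_1$. A \emph{plant choice} enables $\mathtt c_0$ and $\mathtt c_1$.
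\item A \emph{permutation state} enables only $\mathtt{rot}$ or only $\mathtt{sw}$.
\item A \emph{test state} enables $\mathtt c_0$ and one of $\mathtt t_B,\mathtt t_N,\mathtt t_q$, both leading to $\mathsf{acc}$. Its \emph{assertion} is $1\notin B$, $1\notin N$ or $1\in q$, respectively.
\end{itemize}
Without attack, a ring system has no deadlock. It is also initial-state opaque: secret runs produce only prefixes of $\mathtt{go}\,\mathtt c_0\mathtt c_0\cdots$, and these are also produced from $x_N$.

We associate with it a perfect-information \emph{ring game} on pairs $(\chi,z)$, starting at $(\chi_0,z_{\rm start})$. Each player selects the successor at its own choice states, and permutation states permute the colors. The game ends at $\mathsf{acc}$, at $\mathsf{rej}$, or at a test state. The attacker wins at $\mathsf{acc}$ and at tests whose assertion holds for $(q_\chi,B_\chi,N_\chi)$. The plant wins at the other ends. To \emph{force a win} means to reach a winning end in finitely many moves against every opponent.

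\begin{lemma}\label{lem:ring}
If the attacker can force a win in the ring game, then a sure attacker exists. If the plant can force a win, then no almost-sure attacker exists.
\end{lemma}
\begin{proof}
We first examine the ends of the game.

Suppose $\mathsf{acc}$ is entered with $B\cap N=\emptyset$ and $x_q\in q$. A run at $x\in B$ must continue with $\mathtt{dn}^{x-1}\mathtt{end}$, which no other state can produce. The attacker stays stealthy before $\mathtt{end}$, because $x_q=n$ can execute $\mathtt{dn}^{x-1}$. So all these secret runs succeed. At $\mathsf{rej}$ with $x_B\in B$ and $x_N\in N$, the run at $x_B$ is lost.

Consider a test state with estimates $(q_\chi,B_\chi,N_\chi)$. No run stops there, since $\mathtt c_0$ is enabled. If the assertion holds, either enabled event enters $\mathsf{acc}$ with $B'\cap N'=\emptyset$ and $x_q\in q'$. If it fails, the test event has the following effect:
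\[
\mathtt t_B:\ x_N\in B'\cap N';\qquad
\mathtt t_N:\ x_B\in B'\cap N';\qquad
\mathtt t_q:\ q'=\emptyset,\ x_B\in B',\ x_N\in N'.
\]
In each case some run is lost, by Lemma~\ref{lem:info}.

Every nonempty secret run begins with $\mathtt{go}$. Reporting it as $\mathtt{go}'$ gives the information state $(q_{\chi_0},B_{\chi_0},N_{\chi_0},z_{\rm start})$. At choice and permutation states, the enabled events are defined on all of $X$, and the estimates remain those of the current coloring. The attacker implements a winning strategy by reporting each $\mathtt a$-event as the one it wants. This gives a sure attacker.

Now suppose $A$ is almost-sure, and follow the run that stays at $x_B$. It is not successful before the game ends, because $x_N\in N$. At $z_0$ or at an attacker choice, a response that is not enabled exposes $A$ and loses this run. Relaying $\mathtt{go}$ also loses it, through $\mathsf{rej}$. An erasure leaves $q$ and $z$ unchanged, with $B=B_\chi$ and $N=N_\chi$ (where $\chi=\chi_0$ at $z_0$).

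The run has a successful extension. Hence some finite string of $\mathtt{go}$'s makes $A$ enter the game, and at each attacker choice some finite string of $\mathtt a$-events makes $A$ perform a legal move. If the plant could force a win, it could play its strategy against these moves. It would reach $\mathsf{rej}$ or a false test, and some run would be lost.
\end{proof}

Each test checks membership in one direction only. Balanced codewords make this enough to verify a coloring exactly.

\begin{proposition}\label{prop:ring}
Given an index program of width $L\ge2$ and a name $\mathsf{out}$ with $\mathsf{out}[0]$ defined, one can construct in polynomial time a ring system with
\[
n=(1+o(1))\,L/\log_26 .
\]
It has a sure attacker if $\mathsf{out}[0]=1$, and no almost-sure attacker if $\mathsf{out}[0]=0$.
\end{proposition}
\begin{proof}
\emph{Encoding.} Let $k=6\lceil\log_2L\rceil$. The colorings of $k$ cells have at most $(k+1)^5$ different vectors of color counts, and the balanced vector has the largest multinomial coefficient. So there are at least $2^\beta$ balanced colorings, where
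\[
\beta=\left\lfloor\log_2\frac{6^k}{(k+1)^5}\right\rfloor=k\log_26-O(\log k),\qquad\beta\ge1 .
\]
Assign distinct balanced colorings, called \emph{codewords}, to the strings in $\{0,1\}^\beta$. This takes polynomial time, since $6^k=L^{O(1)}$. An index, padded with zeros, is encoded by $\lceil L/\beta\rceil$ blocks of $k$ cells. Thus $\ell=k\lceil L/\beta\rceil$, which gives the stated value of $n$. Let $\chi_0$ encode the index $0$.

Any permutation of the cells is a product of $O(\ell^2)$ adjacent transpositions, each realized by $O(\ell)$ events $\mathtt{rot}$ and $\mathtt{sw}$. A choice among polynomially many alternatives is realized by a tree of binary choices.

\emph{The supervisor.} For each name $u$ and bit $c$ there is a state $\langle u,c\rangle$. It represents the attacker's claim that $u[y]=c$, where $y$ is the currently encoded index. Put $z_{\rm start}=\langle\mathsf{out},1\rangle$. What follows $\langle u,c\rangle$ depends on the rule of $u$.
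\begin{itemize}
\item[(C)] The state is $\mathsf{acc}$ if $c$ equals the constant, and $\mathsf{rej}$ otherwise.
\item[(I)] The attacker chooses a bit $b$. The plant then chooses between $\langle u',b\rangle$ and $\langle u_b,c\rangle$.
\item[(M)] The attacker announces a codeword $\psi$ for the block containing bit $j$. The plant either challenges or proceeds.

To challenge, it selects a cell $i$ of that block and one of the assertions $i\notin B$, $i\notin N$, $i\in q$ that holds according to $\psi$. The cell is rotated to position $1$, and the corresponding test state is entered.

If the plant proceeds, let $b$ be the value of bit $j$ according to $\psi$. The supervisor applies a permutation of the block that turns $\psi$ into the codeword with that bit replaced by $c_b$, and enters $\langle u_b,c\rangle$. Such a permutation exists because both codewords are balanced.
\end{itemize}
There are polynomially many codewords, so the supervisor is constructed in polynomial time.

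\emph{Correctness.} A true announcement survives every challenge. Conversely, suppose $\psi$ survives every challenge. Within the block, the actual sets $B$ and $N$ are then contained in the announced ones, and the actual set $q$ contains the announced one. Their sizes agree, since both colorings are balanced. So $\psi$ is the actual coloring of the block.

We claim that if $u[y]$ is defined, then from $\langle u,c\rangle$ with index $y$ the attacker can force a win when $u[y]=c$, and the plant can force a win otherwise. We use induction on the length of the evaluation. Rule (C) is immediate. For a true claim, the attacker announces the true bit or codeword. Every continuation is then a true test or a true claim with a shorter evaluation.

For a false claim under (I), the plant chooses $\langle u',b\rangle$ if $b\ne u'[y]$, and $\langle u_b,c\rangle$ otherwise. Under (M), it refutes a false announcement by a challenge, and proceeds after a true one. It reaches a false test or a false claim with a shorter evaluation. This proves the claim, and Lemma~\ref{lem:ring} completes the proof.
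\end{proof}

\subsection{Lower Bounds on Time and Memory}

\begin{theorem}\label{thm:time}
For every $\eta>0$, no deterministic RAM algorithm running in time $O^*((6-\eta)^n)$ distinguishes systems that have a sure attacker from systems that have no almost-sure attacker. This holds even for initial-state opaque, deadlock-free systems with thirteen events, all observable and controllable, and with $m=n^{O(1)}$. Moreover, the existence problems for sure and for almost-sure attackers are both EXPTIME-complete.
\end{theorem}
\begin{proof}
We recall the diagonal argument behind the time hierarchy for RAMs \cite{CR}. On an input $w$ of length $\nu$, let $\Pi$ read $w$ as a padded description of a program and its word-length polynomial. It simulates that program on $w$, keeping the simulated memory in a trie, for at most $2^\nu$ steps of its own. It accepts iff the simulation has ended in rejection. Thus $\Pi$ runs in time $2^\nu\nu^{O(1)}$ with words of $O(\nu)$ bits.

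For a fixed program, each simulated step costs $\nu^{O(1)}$. So a program running in time $O(2^{\gamma\nu})$ with $\gamma<1$ is simulated to completion on its sufficiently long descriptions, and disagrees with $\Pi$ on them. No such program decides the language of $\Pi$.

Apply Proposition~\ref{prop:ram} to $\Pi$ with $\lambda=\nu+O(\log\nu)$, and then apply Proposition~\ref{prop:ring}. In polynomial time we obtain a ring system with $n=(1+o(1))\nu/\log_26$ and $m=\nu^{O(1)}=n^{O(1)}$. It has a sure attacker if $\Pi$ accepts $w$, and no almost-sure attacker otherwise. An algorithm as in the statement, where we may assume $\eta\le1$, would decide the language of $\Pi$ in time
\[
(6-\eta)^n\,\nu^{O(1)}=2^{(\log_6(6-\eta)+o(1))\nu}.
\]
This is impossible because $\log_6(6-\eta)<1$.

The same reduction, with $\lambda$ polynomial in $|w|$, applies to every language in EXPTIME. Membership in EXPTIME follows from Theorems~\ref{thm:sure} and~\ref{thm:as}.
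\end{proof}

\begin{theorem}\label{thm:mem}
For infinitely many $n$ there is a system with the restrictions of Theorem~\ref{thm:time} that has a sure attacker, and in which every almost-sure attacker has memory at least $6^{n-o(n)}$. The same bound therefore holds for its sure attackers.
\end{theorem}
\begin{proof}
Consider the binary counter given by $u_L[y]=1$ and, for $0\le j<L$,
\[
u_j[y]=\begin{cases}u_0[y^{j\gets1}]&\text{if }y_j=0,\\ u_{j+1}[y^{j\gets0}]&\text{if }y_j=1.\end{cases}
\]
The evaluation of $u_0[0]$ passes through $u_0[y]$ for all $2^L$ indices and returns $1$. By Proposition~\ref{prop:ring}, the associated ring system has a sure attacker, and $m=L^{O(1)}$.

Let $A$ be an almost-sure attacker with $\mu$ memory states. Form a graph on the pairs of a memory state and a supervisor state $z$. Each event that is enabled at $z$ and defined at $x_B$ gives an edge, provided $\xi(z,\sigma')$ is defined for the response $\sigma'$ of $A$. The edge updates the memory and moves the supervisor to $\xi(z,\sigma')$. Remove the pairs whose supervisor state is $\mathsf{rej}$ or lies inside a challenge, and remove the edges leaving $\mathsf{acc}$.

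Every path from the initial pair describes a run that stays at $x_B$ and along which $A$ is stealthy. All announcements on such a path are true. Otherwise the first false one could be challenged, and some run would be lost. Hence every path to $\mathsf{acc}$ follows the whole evaluation and has at least $2^L$ edges.

Such a path exists. As in the proof of Lemma~\ref{lem:ring}, the plant can make $A$ enter the game and move at every attacker choice, and it can decline all challenges. A shortest path to $\mathsf{acc}$ repeats no pair. Therefore $\mu m\ge2^L$, and $\mu\ge2^L/L^{O(1)}=6^{n-o(n)}$.
\end{proof}

\section{Conclusion}\label{sec:con}

We determined the exponential cost of synthesizing sensor deception attacks against initial-state opacity in the model of Yao, Yin and Li. Possible detection has base $2$, which is optimal under SETH. Sure and almost-sure detection have base exactly $6$, both for deterministic running time and for the memory of deterministic attackers, with no complexity assumption. Our lower bounds use supervisors whose size grows polynomially with the plant. The optimal bases for supervisors of bounded size, and for randomized algorithms, are not settled here.

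\end{document}
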